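# Learning-Augmented Online Steiner Tree with an Optimal Ratio on Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

In online Steiner tree the graph is known in advance and only the terminals are uncertain. Xu and Moseley showed that a predicted terminal set with $\eta$ errors gives a competitive ratio of $O(\log\eta)$, and that some graphs allow nothing better. On many other graphs, much better ratios are possible.

This paper gives one deterministic polynomial-time algorithm that is optimal, up to an absolute constant, on *every* weighted graph. Fix any graph, any predicted set, and any bounds on the number of terminals and on the number of unpredicted terminals. The algorithm's competitive ratio is within a constant factor of that of the best randomized algorithm designed for this setting with unlimited computation. The result is new even without predictions. We also show that the optimal competitive ratio of a graph can be approximated within a constant factor in polynomial time, and that randomization never improves it by more than a constant factor.

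## 1 Introduction

Learning-augmented algorithms use what is known ahead of time to improve on worst-case guarantees. In network design, two things are known ahead of time: a prediction of the demand, and the network itself. Existing guarantees for online Steiner tree account for the quality of the prediction, but they are tight only on specially constructed networks. This paper asks for the best guarantee on the network actually given.

**Online Steiner Tree with Predictions.** The input is an undirected graph $G=(V,E)$ with edge costs. A set $T$ of $k$ terminals arrives one at a time, and each must be connected to the earlier ones by irrevocably buying edges. The greedy algorithm is $O(\log k)$-competitive, and diamond graphs give a matching lower bound (Imase and Waxman 1991).

Xu and Moseley (2022) supply the algorithm with a predicted set $\hat T$ and obtain the ratio $O(\log \eta)$, where $\eta$ counts the errors. Later work allows errors measured by distance (Azar, Panigrahi, and Touitou 2022; Bernardini et al. 2022) and corrupted samples of the input (Hebbar et al. 2026). Jabal Ameli, Sanità, and Venzin (2025) convert any $\rho(k)$-competitive algorithm into an $O(\rho(\eta))$-competitive one. This leaves open which function $\rho$ is achievable on a given graph, and by which algorithm.

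**The Competitive Ratio of a Graph.** For $U\subseteq V$, let $\rho_U(k)$ be the infimum of all $c\ge1$ such that some randomized online algorithm has expected cost at most $c\cdot\mathrm{OPT}$ on every sequence of at most $k$ terminals from $U$. This algorithm may depend on $G$, $U$ and $k$, may buy any edges of $G$, and has no limit on its running time.

The value $\rho_V(k)$ varies widely. It is at most $8$ on outerplanar graphs (Matsubayashi 2021), and random tree embeddings make it constant on graphs of bounded pathwidth (Lee and Sidiropoulos 2013). In the Euclidean plane it can be $\Omega(\log k/\log\log k)$ (Alon and Azar 1993).

Greedy can miss this value by the full logarithmic factor. Take a path, and over each dyadic interval add a chord slightly cheaper than any other route between its ends. An algorithm that buys only path edges is nearly optimal. Greedy buys chords, and pays $\Omega(\log k)\,\mathrm{OPT}$ when the terminals repeatedly bisect the path. The algorithms of Xu and Moseley serve unpredicted terminals greedily, so they lose $\Omega(\log\eta)$ here as well. To our knowledge, no polynomial-time algorithm was known to be within a factor $o(\log k)$ of $\rho_V(k)$ on all graphs.

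### 1.1 Results

Let $\eta_-=|T\setminus\hat T|$ be the number of unpredicted terminals, and let $\eta_+=|\hat T\setminus T|$ be the number of predicted vertices that never arrive. All constants below are absolute.

- Without predictions, we give a deterministic polynomial-time algorithm that is $O(\rho_U(k))$-competitive for every $G$, $U$ and $k$. In the language of distributed computing, it is *universally optimal* (Haeupler, Wajc, and Zuzic 2021). We also approximate $\rho_U(k)$ within a constant factor in polynomial time, although it is the value of a $k$-round game with exponentially many states.

- With predictions, we give a deterministic polynomial-time algorithm with ratio
$$O\big(\rho_V(\eta_-)+\rho_{\hat T}(\min\{k,\eta_+\})\big).$$
It is not told $k$, $\eta_-$ or $\eta_+$. This implies the $O(\log\eta)$ bound of Xu and Moseley. As a guarantee in terms of $k$ and $\eta_-$, it is optimal for every graph and every predicted set. As a guarantee in terms of $\max\{\eta_-,\eta_+\}$ that holds for all predictions, it is optimal for every graph.

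The proof tests a candidate ratio $R$ by solving one linear program for each pair of vertices, in order of distance. If the test fails, the dual solutions form an adversary that forces every algorithm to have ratio $\Omega(R)$. If it succeeds, the primal solutions tell the algorithm which extra edges to buy. The test only considers adversaries that recursively refine a single path, so the main work is to show that arbitrary inputs are no harder.

Several ingredients have precedents. A recursion that yields both an algorithm and an adversary is familiar from Littlestone (1988). Lund, Phillips, and Reingold (1999) use a small zero-sum game to compete with the best online paging algorithm. Our lower bound counts wasted paths as Imase and Waxman do. Our upper bound uses the principle, due to Jones (1990), that a short curve is nearly straight at most places and scales. David and Schul (2019) prove such estimates in doubling metrics. We need only coarse versions, which we prove for all metrics.

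## 2 Online Steiner Tree on a Fixed Graph

We assume that $G$ is connected and has positive rational edge costs, since zero-cost edges can be contracted in advance. This section proves the following theorem.

**Theorem 1.** *There is a deterministic polynomial-time online algorithm that, given $G$ and $U\subseteq V$, pays $O(\rho_U(k))\,\mathrm{OPT}$ on every sequence of $k$ terminals from $U$, without knowing $k$. Moreover, given $G$, $U$ and $k$, the value $\rho_U(k)$ can be approximated within a constant factor in polynomial time.*

### 2.1 Preliminaries

We view each edge of $G$ as a segment whose length is its cost, and write $d$ for the shortest-path distance between points of these segments. The cost of a subgraph $H$ is $c(H)$. A *link* $e=\{u,v\}$ is a pair of distinct vertices of $U$, and its length is $|e|=d(u,v)$. For $Z\subseteq V$, let $\mathrm{MST}(Z)$ be the cost of a minimum spanning tree of $Z$ under $d$. We use three known results.

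**Theorem 2.**

1. *(Imase and Waxman 1991.) For $k\ge2$, $\rho_U(k)=O(\log k)$.*
2. *(Goemans and Bertsimas 1993.) Let $u\in Z\subseteq V$. If capacities $f_{ab}\ge0$ on pairs of vertices support a unit flow from $u$ to each other vertex of $Z$, then $\mathrm{MST}(Z)\le 2\sum d(a,b)f_{ab}$. In particular, $\mathrm{MST}(Z)$ is at most twice the cost of an optimal Steiner tree for $Z$.*
3. *(Garg 2005.) Given a finite metric, a root and an integer $q$, the cheapest tree through the root with at least $q$ vertices can be $2$-approximated in polynomial time.*

The function $\rho_U$ is nondecreasing, and constant factors in its argument do not matter.

**Lemma 3.** $\rho_U(2k)\le3\rho_U(k)$.

*Proof.* Run one copy of an algorithm on the first $k$ terminals and another on the rest. Join the two solutions by a shortest path between two terminals, which costs at most $\mathrm{OPT}$. ∎

A *curve of length $\ell$* is a $1$-Lipschitz map $\Gamma$ from $[0,\ell]$ to a pseudometric space. We call the elements of $[0,\ell]$ *times*. An *arc* is the restriction of $\Gamma$ to a closed interval. Distances and diameters of arcs refer to their images.

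The *class* of a number $h>0$ is the integer $j$ with $2^j\le h<2^{j+1}$. Numbers that have distinct classes and are at most $D$ sum to at most $3D$.

The next two lemmas are proved in Appendix A. Their constants depend only on a parameter $\beta\in(0,1]$, and all families in them are finite.

**Lemma 4 (thinning).** *For each $j$, let $Y_j$ be a set of points on a curve of length $\ell$, pairwise at least $\beta2^j$ apart. There are subsets $Z_j\subseteq Y_j$, whose points are pairwise more than $100\cdot2^j$ apart, such that*
$$\sum_j2^j|Y_j|=O\Big(\ell+\sum_j2^j|Z_j|\Big).$$

Let $y$ be a point on $\Gamma$ and let $h>0$. Call $(y,h)$ a *near miss* if some arc of $\Gamma$ is at distance exactly $h$ from $y$, while both ends of the arc are at distance at least $10h$ from $y$.

**Lemma 5 (near misses).** *Consider a family of near misses $(y,h)$ of a curve of length $\ell$. Suppose that, for each $j$, the members whose $h$ has class $j$ have their points pairwise at least $\beta2^j$ apart. Then the values $h$ sum to $O(\ell)$.*

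### 2.2 A Table of Discounted Distances

Fix positive integers $R,k$ and a number $\Delta>0$. These are guesses for the ratio, the number of terminals and the optimum. A link $e$ is *active* if $\Delta/k\le|e|\le\Delta$. Let $K=3600$. We have not optimized any constants.

We compute a value $w(e)$ for each active link, in nondecreasing order of length. Intuitively, an adversary lays out terminals along a path between the ends of $e$. It pays for the length of this path and is refunded $1/R$ of the cost it forces on the algorithm. The value $w(e)$ estimates its net payment.

Let $e=\{u,v\}$ be active. A link $g$ is *markable* for $e$ if it is active and $|g|\le|e|/512$. Let $B(g)$ be the set of vertices of $U$ within distance $4|g|$ of an end of $g$. We define a game with two kinds of strategies.

- A *route* is a simple $u$–$v$ path of links, in which some markable links are *marked*. The other links are *plain*.
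- A *guard* $(f,p)$ consists of capacities $f_g\ge0$ on all links, with $\sum_g|g|f_g\le2|e|$, and numbers $p_g\in[0,1]$ on the markable links. For every $S$ with $B(g)\subseteq S\subseteq U\setminus\{u\}$, the total capacity of the links leaving $S$ must be at least $p_g$.

The adversary will recurse inside the marked links. The guard is a fractional purchase that tries to come close to them. The *price* of a route against a guard is
$$\sum_{g\text{ plain}}|g|+\sum_{g\text{ marked}}\Big(w(g)+\frac KR\,p_g|g|\Big).$$
Let $\mathrm{val}(e)$ be the maximum, over guards, of the minimum price of a route. The single plain link $e$ is a route, so $\mathrm{val}(e)\le|e|$. Define $w(e)$ to be the integer multiple of $|e|/R$ that satisfies
$$w(e)+\frac{|e|}R\le \mathrm{val}(e)<w(e)+\frac{2|e|}R. \tag{1}$$
If $w(e)<\frac34|e|$, we stop and say that the table $(R,k,\Delta)$ *fails at $e$*. If this never happens, the table *succeeds*.

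The table can be computed in polynomial time. All link prices are positive, so the minimum price is a shortest-path distance. Writing this distance with vertex potentials makes $\mathrm{val}(e)$ the optimum of a linear program, whose cut constraints are separated by minimum cuts. The rounding in (1) keeps all coefficients of polynomial size.

We now extract a strategy for each player. The first proof uses the ball selection familiar from facility location (Shmoys, Tardos, and Aardal 1997).

**Lemma 6.** *Suppose that the table succeeds and $e$ is active. In polynomial time we can find a connected subgraph $H(e)$, called the hedge of $e$, that contains both ends of $e$, costs $O(|e|)$, and has the following property. If every marked link $g$ of a route for $e$ has an end at distance more than $25|g|$ from $H(e)$, then*
$$\sum_{g\text{ plain}}|g|+\sum_{g\text{ marked}}\Big(w(g)+\frac{|g|}{2R}\Big)\ge w(e)+\frac{|e|}R. \tag{2}$$

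*Proof.* Take an optimal guard $(f,p)$ and let $\theta=1/(2K)$. Call a markable link $g$ *heavy* if $p_g\ge\theta$. For each heavy link choose an end $a_g$ and let $r_g=5|g|$, so that $B(g)$ lies within distance $r_g$ of $a_g$.

Start with $Z=\{u\}$ and scan the heavy links in nondecreasing order of length. Select $g$, and add $a_g$ to $Z$, if $d(a_g,Z)>4r_g$. At the end, both ends of every heavy link $g$ are within $21|g|$ of $Z$. The balls of radius $2r_g$ around the selected vertices are disjoint and avoid $u$.

For a selected $g$ and $r\in[r_g,2r_g]$, the links leaving the ball of radius $r$ around $a_g$ have capacity at least $\theta$. For a fixed link, the radii $r$ at which it leaves this ball have measure at most the length of its shortest path inside the ball of radius $2r_g$. Integrating over $r$ and summing over the disjoint balls gives
$$\theta\sum_{g\text{ selected}}r_g\le2|e|.$$

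The capacities $f/\theta$ support a unit flow from $u$ to each selected $B(g)$. Extending this flow to $a_g$ needs extra capacity of cost at most $r_g$. By Theorem 2, $\mathrm{MST}(Z)\le8|e|/\theta$. Let $H(e)$ consist of the shortest paths realizing this spanning tree, together with a shortest $u$–$v$ path.

A route as in the statement has no heavy marked link. Its price is therefore at most the left side of (2). Its price is also at least $\mathrm{val}(e)$, so (2) follows from (1). ∎

For a distribution $\mu_e$ on routes for $e$, define its *collision length* by
$$\mathrm{col}(e)=\mathbb E\sum_{g\text{ marked in }\gamma}|g|\cdot\mathbf 1[\gamma'\text{ has a vertex in }B(g)],$$
where $\gamma$ and $\gamma'$ are independent samples from $\mu_e$.

**Lemma 7.** *Let $e$ be any link for which $w(e)$ was computed, possibly the one at which the table fails. There is a distribution $\mu_e$ on routes of total length at most $\frac43|e|$ such that*
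$$\mathbb E_{\mu_e}\Big[\sum_{g\text{ plain}}|g|+\sum_{g\text{ marked}}w(g)\Big]\le w(e)+\frac{2|e|-K\,\mathrm{col}(e)}R .$$

*Proof.* The guards form a polytope, and the price is affine in the guard. By the minimax theorem, some distribution $\mu_e$ has expected price at most $\mathrm{val}(e)$ against every guard. Against an optimal guard, each route in its support must then have price exactly $\mathrm{val}(e)\le|e|$. Every markable link has $w(g)\ge\frac34|g|$, so these routes have length at most $\frac43|e|$.

Let $f_g$ be the probability that a route from $\mu_e$ uses $g$, and let $p_g$ be the probability that it has a vertex in $B(g)$. A route that visits $B(g)$ crosses every cut separating $B(g)$ from $u$, so $(f,p)$ is a guard. The expected price against it is the expectation in the statement plus $K\,\mathrm{col}(e)/R$. Now apply (1). ∎

### 2.3 A Lower Bound When the Table Fails

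**Theorem 8.** *If the table $(R,k,\Delta)$ fails, then $\rho_U(4k+1)\ge R/192-1/2$. Hence $R=O(\rho_U(k))$.*

We first construct a random input. Suppose the table fails at $e_0=\{s,s'\}$, and let $\varphi(z)=d(s,z)$. We grow a random tree whose nodes are oriented links. Each node $g=(a,b)$ carries a possibly empty interval $I(g)\subseteq(\varphi(a),\varphi(b)]$, so $|I(g)|\le|g|$. The root is $(s,s')$. It has the interval $(0,|e_0|]$ and is *live*.

For each live node $e=(u,v)$, independently draw a route $\gamma_e$ from $\mu_e$, with vertices $u=v_0,\dots,v_m=v$. Its links are the children of $e$. The child $(v_{i-1},v_i)$ receives those $x\in I(e)$ for which $i$ is the first index with $\varphi(v_i)\ge x$. These intervals partition $I(e)$. A child $g$ is live if it is marked and $|I(g)|\ge|g|/2$. Otherwise it is a leaf.

The tree is finite, and its leaves form an $s$–$s'$ walk through all vertices of all the routes drawn. Let $L$ be the length of this walk, and define
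$$W=\mathbb E\sum_{e\text{ live}}|e|,\qquad C=\mathbb E\sum_{e\text{ live}}\mathrm{col}(e).$$

Call a live node $e$ *split* if $\gamma_e$ has a vertex $m_e$ with $\varphi(m_e)$ in the middle third of $I(e)$. The input consists of $s$ followed by one such vertex $m_e$ for each split node. The nodes are taken in order of depth, and from left to right within a depth. Repeated requests are skipped. Notice that $\mathrm{OPT}\le L$.

**Lemma 9.** $2W-KC\ge\frac R4\,\mathbb E[L]$.

*Proof.* Give each plain leaf $g$ the value $|g|$ and each marked leaf the value $w(g)$. Apply Lemma 7 at every live node, conditioned on the routes at smaller depths, and sum. The values $w$ of the live nodes other than the root cancel. So the expected total value of the leaves is at most $w(e_0)+(2W-KC)/R$.

Every leaf $g$ has value at least $\frac34|I(g)|+\frac14|g|$. For a plain leaf this holds because $|I(g)|\le|g|$. For a marked leaf it holds because $w(g)\ge\frac34|g|$ and $|I(g)|<|g|/2$. The intervals of the leaves partition $I(e_0)$, so their total value is at least $\frac34|e_0|+\frac14L$. The lemma follows since $w(e_0)<\frac34|e_0|$. ∎

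**Lemma 10.** *The cost $\mathrm{ALG}$ of any online algorithm on this input satisfies*
$$2\,\mathbb E[\mathrm{ALG}]\ge \frac W{12}-150\,C-\mathbb E[L].$$

*Proof.* For a link $g$, let $N(g)$ be the set of points within distance $2|g|$ of an end of $g$. Its diameter is at most $5|g|$. For a route $\gamma$, let $Y(\gamma)$ be the union of $N(g)$ over its marked links. Every vertex of a route in the support of $\mu_e$ is within $\frac23|e|$ of an end of $e$. Hence $Y(\gamma_e)\subseteq N(e)$.

Let $e$ be split. At the turn of $m_e$, the algorithm owns a path from $m_e$ to $s$. Also $d(m_e,s)\ge|I(e)|/3\ge|e|/6$. For $0<r<|e|/6$, let $q_e(r)$ be the first point of this path at distance $r$ from $m_e$. These points lie in $N(e)$, and their $\varphi$-values lie in $I(e)$.

Let $\nu_e(S)$ be the measure of $\{r:q_e(r)\in S\}$. The distance from $m_e$ is $1$-Lipschitz. Therefore $\nu_e(S)$ is at most the diameter of $S$, and also at most the length of the path inside $S$.

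Let $Q_e$ be the set of points $q_e(r)$ that lie outside $Y(\gamma_{e'})$ for every live child $e'$ of $e$. Consider two split nodes $e$ and $g$.

- If neither is an ancestor of the other, their intervals are disjoint, so $Q_e\cap Q_g=\emptyset$.
- If $g$ is at least two levels below $e$, then $Q_g\subseteq N(g)\subseteq Y(\gamma_{e'})$ for a live child $e'$ of $e$. Again $Q_e\cap Q_g=\emptyset$.

Thus the sets $Q_e$ at even depths are disjoint, and so are those at odd depths. This gives
$$2\,\mathrm{ALG}\ge\sum_{e\text{ split}}\Big(\frac{|e|}6-\sum_{e'\text{ live child of }e}\nu_e(Y(\gamma_{e'}))\Big). \tag{3}$$

Next we bound a subtracted term. Condition on the algorithm's random bits and on all routes down to the depth of $e$. This fixes $\nu_e$ and $e'$, while $\gamma_{e'}$ still has distribution $\mu_{e'}$. Let $P(z)=\Pr[z\in Y(\gamma_{e'})]$. This function vanishes outside $N(e')$ and satisfies $P\le\frac1{60}+15P^2$. For independent $\gamma,\gamma'$ drawn from $\mu_{e'}$, we obtain
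$$\mathbb E\,\nu_e(Y(\gamma_{e'}))=\int P\,d\nu_e\le\frac{|e'|}{12}+15\,\mathbb E\,\nu_e\big(Y(\gamma)\cap Y(\gamma')\big).$$

Suppose that $N(g)$ meets $N(g')$, where $g$ is marked in $\gamma$, $g'$ is marked in $\gamma'$, and $|g'|\le|g|$. Then an end of $g'$ lies in $B(g)$. So $Y(\gamma)\cap Y(\gamma')$ is covered by the sets $N(g)$ for which $g$ is marked in one route and the other route visits $B(g)$. Each has $\nu_e$-measure at most $5|g|$, so the last expectation is at most $10\,\mathrm{col}(e')$. The subtracted terms in (3) therefore have expected total at most $W/12+150\,C$.

Finally, suppose a live node $e$ is not split. Then one link of $\gamma_e$ jumps over the middle third of $I(e)$. This link has length at least $|e|/6$, so it is plain and is a leaf. Hence $\mathbb E\sum_{e\text{ split}}|e|/6\ge W/6-\mathbb E[L]$. Substituting into (3) completes the proof. ∎

**Proof of Theorem 8.** Every live node is active. Among the live nodes with length in $[2^j\Delta/k,2^{j+1}\Delta/k)$, none is an ancestor of another. Their intervals are disjoint and have length at least $2^{j-1}\Delta/k$, so there are at most $2^{1-j}k$ of them. Summing over $j\ge0$, the input has at most $4k+1$ terminals.

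Since $K=3600$, Lemmas 9 and 10 give
$$2\,\mathbb E[\mathrm{ALG}]\ge\frac{2W-KC}{24}-\mathbb E[L]\ge\Big(\frac R{96}-1\Big)\mathbb E[L].$$
A $c$-competitive algorithm has $\mathbb E[\mathrm{ALG}]\le c\,\mathbb E[L]$, which proves the first claim. The second follows from Lemma 3. ∎

### 2.4 An Online Algorithm When the Table Succeeds

Now suppose that the table $(R,k,\Delta)$ succeeds, and that the input has at most $k$ terminals from $U$ with $\mathrm{OPT}\le\Delta$.

**Online Algorithm with Hedges (OAH):** Nothing is bought for the first terminal. For each later terminal $t$, let $y(t)$ be a nearest earlier terminal and let $\delta(t)=d(t,y(t))$. Some terminals are declared *anchors*, and an anchor $t$ has the hedge $H_t=H(\{t,y(t)\})$. The bought edges form two sets $A_1$ and $A_2$. When $t$ arrives, there are two cases.

- **Case 1:** Suppose that $\delta(t)\ge\Delta/k$, and that $d(t,H_{t'})>25\,\delta(t)$ for every earlier anchor $t'$ with $\delta(t')\ge512\,\delta(t)$. Declare $t$ an anchor and add $H_t$ to $A_1$.
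- **Case 2:** Otherwise, add to $A_2$ a shortest path from $t$ to the component built so far.

In Case 1 the link $\{t,y(t)\}$ is active, and its hedge connects $t$ to $y(t)$. So the solution is always feasible.

**Theorem 11.** *OAH pays $O(R\Delta)$.*

The *weight* of a set of anchors is the sum of their values $\delta(t)$. Let $\Phi$ be the weight of all anchors. By Lemma 6, $c(A_1)=O(\Phi)$. We first charge $A_2$ to the anchors, and then bound $\Phi$.

**Lemma 12.** $c(A_2)=O(\Delta+\Phi)$.

*Proof.* The terminals with $\delta(t)<\Delta/k$ cost at most $\Delta$ in total. Any other terminal $t$ in Case 2 has an earlier anchor $t'$ with $\delta(t')\ge512\,\delta(t)$ and $h_t:=d(t,H_{t'})\le25\,\delta(t)$. It costs at most $h_t$, and we may assume $h_t>0$.

Let $\Gamma$ walk around an optimal tree, traversing each edge twice. At its first visit to each anchor, insert two consecutive copies of a closed walk that traverses each edge of that anchor's hedge twice. The length of $\Gamma$ is $O(\Delta+\Phi)$.

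One of $t'$ and $y(t')$ is at distance at least $\delta(t')/2\ge10h_t$ from $t$. The arc between corresponding visits to this vertex in the two copies has image $H_{t'}$. So $(t,h_t)$ is a near miss. If two of the values $h_t$ have class $j$, the later terminal has $\delta\ge2^j/25$, so the two terminals are at least that far apart. Lemma 5 with $\beta=1/25$ gives $\sum_t h_t=O(\Delta+\Phi)$. ∎

The next lemma is the core of the upper bound. The difficulty is that $t$ and $y(t)$ may lie on different strands of the optimal tree, and that terminals need not arrive from coarse scales to fine ones. We discard anchors until the rest form a nested family on a single curve.

**Lemma 13.** $\Phi=O(R)\,\mathrm{OPT}$.

*Proof.* Let $\Gamma$ walk three times around an optimal tree, so its length is $\ell=6\,\mathrm{OPT}$. For each anchor $t$, fix a time $\tau_0(t)$ in the middle round at which $\Gamma$ visits $t$. The class of $t$ means the class of $\delta(t)$.

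*Step 1: Separating anchors of the same class.* Anchors of class $j$ are pairwise at least $2^j$ apart. Apply Lemma 4 and keep only the anchors it selects. Let $D\le\mathrm{OPT}$ be the diameter of $\Gamma$. Each class $j$ with $100\cdot2^j\ge D$ now has at most one anchor. Discard these anchors, whose weight is at most $3D$.

Each remaining anchor $t$ has $11\,\delta(t)<D/2$. So $\Gamma$ reaches distance $11\,\delta(t)$ from $t$ both before and after $\tau_0(t)$. Let $\alpha(t)$ be the arc that extends from $\tau_0(t)$ in both directions until it first reaches this distance. These arcs are disjoint for anchors of the same class.

*Step 2: Discarding anchors whose neighbor is off the arc.* Let $h(t)=d(y(t),\alpha(t))$, so $h(t)\le\delta(t)$. Call $t$ *skew* if $h(t)>\delta(t)/(16R)$. The ends of $\alpha(t)$ are at distance at least $10\,\delta(t)$ from $y(t)$. Hence $(y(t),h(t))$ is a near miss for every skew $t$.

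For each $i$, consider the skew anchors for which $h(t)$ has class $i$. Choose a maximal subset of them whose vertices $y(t)$ are pairwise at least $2^i$ apart. By Lemma 5, the values $h(t)$ of all chosen anchors sum to $O(\ell)$.

Charge each skew anchor $t'$ to a chosen anchor $t$ with the same $i$ and with $d(y(t'),y(t))<2^i$. Since $2^i\le\delta(t')$, we have $d(t',y(t))<2\delta(t')$. By Step 1, at most one anchor of each class is charged to $t$. Each of them has $\delta(t')<16R\,h(t')<32R\,h(t)$. So the weight charged to $t$ is at most $96R\,h(t)$, and the skew anchors have total weight $O(R\ell)$. Discard them.

*Step 3: Making the anchors nested.* For each remaining $t$, let $\tau_2(t)$ be a time on $\alpha(t)$ at which $\Gamma$ is at distance $h(t)$ from $y(t)$. Moving from $\tau_0(t)$ to $\tau_2(t)$, let $\tau_1(t)$ be the first time at which $\Gamma$ is at distance $\delta(t)$ from $t$. If there is no such time, let $\tau_1(t)=\tau_2(t)$. Let $J(t)$ be the closed interval between $\tau_0(t)$ and $\tau_1(t)$, and let $J^+(t)$ be the closed interval between $\tau_0(t)$ and $\tau_2(t)$.

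Group the anchors by their class modulo $10$ and keep the heaviest group. Within it, the values $\delta$ in different classes differ by a factor of more than $512$. Now discard $t'$ if $J^+(t')$ contains one of the three times of a higher-class anchor $t$ of this group. Each such time removes at most one anchor per class, so $t$ removes weight at most $9\,\delta(t)/512$. At least half of the group's weight survives.

Let $S$ be the set of survivors and let $\Phi_S$ be its weight. So far we have shown
$$\Phi=O(R\ell+\Phi_S). \tag{4}$$
For distinct $t,t'\in S$, either $J(t)$ and $J(t')$ are disjoint, or the one of lower class lies in the interior of the other.

*Step 4: Bounding the detours.* For $t\in S$, write $z_1=\Gamma(\tau_1(t))$ and $z_2=\Gamma(\tau_2(t))$. Define
$$b(t)=d(z_1,y(t)),\qquad x(t)=d(t,z_1)+d(z_1,z_2)-d(t,z_2).$$
We claim that $b(t)\le x(t)+2h(t)$. If $\tau_1(t)=\tau_2(t)$, then $b(t)=h(t)$ and $x(t)=0$. Otherwise $d(t,z_1)=\delta(t)$ and $d(t,z_2)\le\delta(t)+h(t)$. So $d(z_1,z_2)\le x(t)+h(t)$, and the claim follows.

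To sum the values $x(t)$, build a polygon inscribed in $\Gamma$ by inserting times. Process $S$ in nonincreasing order of class, and for each $t$ insert $\tau_0(t)$, then $\tau_2(t)$, then $\tau_1(t)$. No insertion shortens the polygon. No time of a previously processed anchor lies in $J^+(t)$, so inserting $\tau_1(t)$ adds exactly $x(t)$. The final polygon has length at most $\ell$. Since no anchor in $S$ is skew,
$$\sum_{t\in S}b(t)\le\ell+\frac{\Phi_S}{8R}. \tag{5}$$

*Step 5: Applying the table.* The intervals $J(t)$ for $t\in S$ form a forest under inclusion. Let $t'$ be a child of $t$ in this forest. The time $\tau_0(t')$ is in the interior of $J(t)$, so $d(t,t')<\delta(t)$. Thus $t'$ arrived after $t$. Also $\delta(t)\ge512\,\delta(t')$. The link $\{t',y(t')\}$ is therefore markable for $\{t,y(t)\}$, and the rule in Case 1 gives $d(t',H_t)>25\,\delta(t')$.

We build a walk from $t$ to $y(t)$. Follow $\Gamma$ along $J(t)$, and finish with a shortest path of length $b(t)$ to $y(t)$. For each child $t'$, replace the part over $J(t')$ by the marked link $\{t',y(t')\}$ and a path of length $b(t')$, in the appropriate order. Then shortcut each unmarked stretch to a plain link and remove cycles. The result is a route to which Lemma 6 applies.

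Write $w^+(t)=w(\{t,y(t)\})+\delta(t)/(2R)$. Inequality (2) gives
$$w^+(t)+\frac{\delta(t)}{2R}\le|J(t)|+b(t)+\sum_{t'\text{ child of }t}\big(w^+(t')+b(t')-|J(t')|\big).$$
Sum this over $S$. The terms $w^+(t)$ and $|J(t)|$ cancel except at the roots of the forest. The roots have $w^+(t)\ge0$ and disjoint intervals. Using (5),
$$\frac{\Phi_S}{2R}\le\ell+2\sum_{t\in S}b(t)\le3\ell+\frac{\Phi_S}{4R}.$$
Hence $\Phi_S\le12R\ell$, and (4) completes the proof. ∎

**Proof of Theorem 11.** By Lemmas 6, 12 and 13, $c(A_1)+c(A_2)=O(\Delta+\Phi)=O(R\Delta)$. ∎

### 2.5 Removing the Parameters

**Proof of Theorem 1.** The algorithm runs OAH in phases with parameters $(R,k',\Delta)$, starting from $R=1$. When the $i$th terminal arrives, for $i\ge2$, set $\Delta$ to the smallest power of two that is at least the $\mathrm{MST}$ cost of every prefix seen so far. By Theorem 2, $\Delta$ lies between the current optimum and four times the current optimum.

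A new phase starts if $i=2$, if $\Delta$ has changed, or if $i>k'$. To start it, double $R$ as long as the table $(R,i,\Delta)$ fails. Then let $k'$ be the largest integer in $[i,|U|]$ for which the table $(R,k',\Delta)$ succeeds. Run a fresh copy of OAH on the very first terminal, followed by the terminals of the phase.

By Theorem 11, a phase costs $O(R\Delta)$. If a new phase starts with $\Delta$ unchanged, the maximality of $k'$ forces $R$ to double. So $R\Delta$ at least doubles from phase to phase, and the total cost is $O(R\Delta)$ for the final values. The value $R$ is doubled only after a table $(R,i,\Delta)$ with $i\le k$ fails. By Theorem 8, $R=O(\rho_U(k))$. This proves the competitive ratio. It also shows that $R=O(\log k)$, so the running time is polynomial.

For the second claim, consider the polynomially many powers of two $\Delta$ between the smallest edge cost and $4c(G)$. Let $\hat R\ge1$ be the smallest power of two such that the table $(\hat R,k,\Delta)$ succeeds for all of them. Theorem 8 gives $\hat R=O(\rho_U(k))$. Running OAH with $\hat R$ and $k$, and restarting whenever $\Delta$ changes, shows that $\rho_U(k)=O(\hat R)$. ∎

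## 3 An Optimal Online Algorithm Leveraging Predictions

This section adds a predicted set $\hat T\subseteq V$ of any size.

**Theorem 14.** *Given $G$ and $\hat T$, there is a deterministic polynomial-time online algorithm with competitive ratio*
$$O\big(\rho_V(\eta_-)+\rho_{\hat T}(\min\{k,\eta_+\})\big).$$

We combine Theorem 1 with the idea of buying growing parts of the prediction as the online cost increases. This idea is due to Azar, Panigrahi, and Touitou (2022), and Jabal Ameli, Sanità, and Venzin (2025) give a black-box form of it.

**Online Algorithm with Hedges and Predictions (OAHP):** The algorithm keeps one component for the unpredicted terminals and one for the predicted terminals. Once both exist, it joins their first terminals by a shortest path.

- **Case 1:** Unpredicted terminals are passed to the algorithm of Theorem 1 with $U=V$.
- **Case 2:** Let $r$ be the first predicted terminal to arrive. The later ones are served in rounds, each with a budget $B$. The first round starts when the second predicted terminal arrives, with $B$ equal to the smallest edge cost.

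A round begins by buying a tree $S_B$ through $r$ of cost at most $4B$. This tree contains at least as many vertices of $\hat T$ as any tree through $r$ of cost at most $B$. The round then runs a fresh copy of the algorithm of Theorem 1 with $U=\hat T$. The copy receives $r$ and the arriving predicted terminals outside $S_B$. If serving a terminal would raise the copy's cost above $B$, the algorithm instead doubles $B$ and starts a new round with that terminal.

**Proof of Theorem 14.** We first explain how to find $S_B$. A tree of cost $B$ through $r$ gives a spanning tree of cost at most $2B$ on its predicted vertices. Apply the third part of Theorem 2 to the metric on $\hat T$ for every $q$. Take the largest $q$ whose tree costs at most $4B$, and realize that tree in $G$.

Case 1 costs $O(\rho_V(\eta_-))\,\mathrm{OPT}$, and joining the components costs at most $\mathrm{OPT}$. A round costs at most $5B$, so Case 2 costs at most ten times the final budget. The initial budget is at most $\mathrm{OPT}$.

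Suppose that $B\ge\mathrm{OPT}$. The optimal tree contains $r$ and all but at most $\eta_+$ vertices of $\hat T$, so the same holds for $S_B$. The copy in this round receives at most $\min\{k,\eta_++1\}$ terminals, all from $T$. By Theorem 1 and Lemma 3, its cost is $O(\rho_{\hat T}(\min\{k,\eta_+\}))\,\mathrm{OPT}$. The budget stops doubling once it exceeds both this amount and $\mathrm{OPT}$. ∎

Because the guarantee is stated in terms of $\rho$, the matching lower bounds are immediate.

**Theorem 15.** *Fix any weighted graph $G$. In each of the following settings, the competitive ratio of OAHP is within an absolute constant factor of that of the best randomized online algorithm.*

1. *The prediction $\hat T$ and integers $\eta\le k$ are fixed. The input is any sequence of at most $k$ terminals, of which at most $\eta$ are unpredicted. The optimal ratio is $\Theta(\rho_V(\eta)+\rho_{\hat T}(k))$.*
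2. *An integer $\eta$ is fixed. The prediction and the input are arbitrary, subject to $\max\{\eta_-,\eta_+\}\le\eta$. The optimal ratio is $\Theta(\rho_V(\eta))$.*

*Proof.* The upper bounds follow from Theorem 14 and $\rho_{\hat T}\le\rho_V$. The first setting contains every sequence of at most $\eta$ terminals, and every sequence of at most $k$ terminals from $\hat T$. So every algorithm has ratio at least $\max\{\rho_V(\eta),\rho_{\hat T}(k)\}$. The second setting contains every sequence of at most $\eta$ terminals, paired with the empty prediction. ∎

## 4 Conclusion

For online Steiner tree, the best competitive ratio of a given network can be computed and achieved in polynomial time, up to a constant factor. Up to that factor, the strongest adversary on every graph is one that recursively refines a single random path.

Three questions remain open.

- Our constants are large, and we have not tested the algorithm empirically. It would be useful to find a version with small constants.
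- Suppose the prediction is fixed and both kinds of error are bounded. The terminals that are then certain to arrive can make $\mathrm{OPT}$ large, and Theorem 14 need not be tight. We do not determine the optimal ratio in that setting.
- We do not know whether Steiner forest has an efficient algorithm that is optimal on every graph.

## Appendix A: Omitted Proofs

Both geometric lemmas follow from one telescoping argument with Hausdorff content. A *bundle* is a finite set of arcs. Its *surplus* is the sum of the diameters of its arcs minus the diameter of their union.

**Lemma 16.** *Let $\Gamma$ be a curve of length $\ell$. Let $N\ge1$ and $b>0$, and put $r_j=b2^j$. For each of finitely many $j$, take a finite set of arcs, pairwise at least $r_j$ apart, and partition it into bundles. Suppose that each of these bundles has surplus at least $r_j$ and a union of diameter at most $Nr_j$. Then the total surplus over all $j$ is $O(\ell\log(2N))$.*

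*Proof.* Let $\Lambda(r)$ be the infimum of the sum of diameters over all finite covers of the image of $\Gamma$ by sets of diameter at most $r$. The function $\Lambda$ is nonincreasing, and $0\le\Lambda\le\ell$.

Fix $j$ and a cover by sets of diameter at most $r_j/4$. Each set meets at most one of the arcs chosen for $j$. The sets that meet an arc $\alpha$ have total diameter at least $\mathrm{diam}(\alpha)$. Indeed, the distance from one point of a farthest pair in $\alpha$ is $1$-Lipschitz and maps $\alpha$ onto $[0,\mathrm{diam}(\alpha)]$.

For each bundle, merge all the sets that meet it. The merged set has diameter at most that of the bundle's union plus $r_j/2$, and hence at most $2Nr_j$. The merge lowers the sum of diameters by at least the surplus minus $r_j/2$, which is at least half the surplus. So the total surplus for $j$ is at most
$$2\big(\Lambda(r_j/4)-\Lambda(2^mr_j)\big),\qquad m=\lceil\log_2(2N)\rceil.$$
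These terms telescope, and their sum over $j$ is at most $2(m+2)\ell$. ∎

**Proof of Lemma 4.** Let $Z_j$ be a maximal subset of $Y_j$ whose points are pairwise more than $100\cdot2^j$ apart. Form clusters by assigning each point of $Y_j$ to a nearest point of $Z_j$. Put $r_j=\beta2^j/3$ and $N=600/\beta+2$. The clusters with fewer than $2N$ points contain at most $2N|Z_j|$ points in total.

Consider a cluster with $n\ge2N$ points. From each of its points, follow $\Gamma$ toward another point of the cluster until the distance from the start first equals $r_j$. These $n$ arcs form a bundle whose union has diameter at most $200\cdot2^j+2r_j=Nr_j$. Its surplus is at least $(n-N)r_j\ge nr_j/2\ge r_j$.

All arcs chosen for the same $j$ are pairwise at least $r_j$ apart. By Lemma 16, the large clusters contribute $O(\ell)$ to $\sum_j2^j|Y_j|$. ∎

**Proof of Lemma 5.** By Lemma 4, we may assume that near misses of class $j$ have their points pairwise more than $100\cdot2^j$ apart. Put $r_j=2^{j-1}$.

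Take a near miss $(y,h)$ of class $j$, and let $p=\Gamma(\tau)$ be a point of its arc at distance $h$ from $y$. Both ends of the arc are at distance at least $9h$ from $p$. Extend from $\tau$ in both directions until the distance from $p$ first equals $9h$, at times $\tau^-<\tau<\tau^+$. Call the resulting arc $\alpha$. It is at distance $h$ from $y$ and lies within $10h$ of $y$. As in the analysis of David and Schul (2019), we treat straight and folded arcs separately.

*Case 1: $\mathrm{diam}(\alpha)\ge11h$.* Follow $\Gamma$ from $y$ toward $p$ until the distance from $y$ first equals $h/2$, and call this arc $\omega$. It is at distance at least $h/2\ge r_j$ from $\alpha$. Every point of $\omega$ is within $10.5h$ of every point of $\alpha$, so $\alpha\cup\omega$ has the same diameter as $\alpha$. Thus the bundle $\{\alpha,\omega\}$ has surplus $\mathrm{diam}(\omega)\ge h/2$.

This bundle lies within $10h<20\cdot2^j$ of $y$. So its union has diameter at most $80r_j$, and different bundles of class $j$ are more than $60\cdot2^j$ apart. By Lemma 16, the values $h$ in this case sum to $O(\ell)$.

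*Case 2: $\mathrm{diam}(\alpha)<11h$.* Define a pseudometric on $[0,\ell]$ by letting $d'(\sigma,\sigma')$ be the diameter of the arc of $\Gamma$ between the times $\sigma$ and $\sigma'$. Then
$$d(\Gamma(\sigma),\Gamma(\sigma'))\le d'(\sigma,\sigma')\le|\sigma-\sigma'|.$$
In particular, the identity map of $[0,\ell]$ is a curve of length $\ell$ in this space.

Let $\tau'$ be the first time after $\tau$ at which $\Gamma$ is at distance $h$ from $p$. Under $d'$, the arcs $[\tau^-,\tau]$ and $[\tau',\tau^+]$ are at least $h$ apart. Their diameters are at least $9h$ and $8h$, while their union has diameter less than $11h\le44r_j$. So they form a bundle of surplus at least $6h$.

Different bundles of class $j$ are more than $60\cdot2^j$ apart under $d$, and hence under $d'$. Applying Lemma 16 to the identity curve shows that the values $h$ in this case also sum to $O(\ell)$. ∎
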